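# Orthogonal Least Squares with Sparse Binary Matrices: Number of Iterations and the Sharp Expansion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal least squares (OLS) is known to reconstruct every $K$-sparse signal $\mathbf x\in\mathbb R^n$ from $\mathbf y=\mathbf{\Phi x}+\mathbf v$ in $O(K)$ iterations when $\mathbf\Phi$ has the restricted isometry property (RIP). We ask how many iterations it needs when $\mathbf\Phi$ is the adjacency matrix of an expander graph with loss $\varepsilon$. For such matrices both RIP inequalities can fail, and the normalizing factor in the OLS selection rule can be arbitrarily small. We show that $O(K)$ iterations still give exact and stable recovery if $\varepsilon\le 0.233$. Consequently OLS works with $O(K\log(n/K))$ rows and only $O(\log(n/K))$ nonzeros per column, and with explicit matrices having $K^{1+\alpha}\,\mathrm{polylog}(n)$ rows for any $\alpha>0$. We also find the expansion that OLS requires. Let $\varepsilon_*\approx0.312$ be the real root of $4\varepsilon^3-7\varepsilon^2+5\varepsilon-1$. For $\varepsilon<\varepsilon_*$, any fixed relative accuracy is reached in $O(K)$ iterations, and the number of iterations for exact recovery is bounded in terms of $K$ and $\varepsilon$. For $\varepsilon>\varepsilon_*$, both statements are false.

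*Mathematics subject classification:* 94A12, 65F22, 05C48.

*Key words:* Sparse signal recovery, Orthogonal least squares (OLS), Expander graphs, Explicit sensing matrices.

## 1. Introduction

Consider the problem of estimating $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\tag{1.1}$$

where the columns $\mathbf\Phi_i$ of $\mathbf\Phi\in\mathbb R^{m\times n}$ have unit $\ell_2$-norm and $\mathbf v$ is noise. Unless stated otherwise, $\mathbf x$ is $K$-sparse, that is, $T=\operatorname{supp}(\mathbf x)$ has at most $K$ elements. Orthogonal least squares (OLS) [2] builds a support greedily, each time adding the column that gives the best least squares fit.

Write $\Omega=\{1,\dots,n\}$. For $\Lambda\subseteq\Omega$, the vector $\mathbf x_\Lambda$ keeps the entries of $\mathbf x$ in $\Lambda$ and sets the others to zero. The submatrix with columns in $\Lambda$ is $\mathbf\Phi_\Lambda$, and $\mathbf P^\perp_\Lambda$ projects onto the orthogonal complement of its range. A prime denotes transposition.

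**Algorithm 1.1 (OLS).** Start from $S^0=\emptyset$, $\mathbf x^0=\mathbf 0$ and $\mathbf r^0=\mathbf y$. For $k=1,2,\dots$:

1. Choose $i\notin S^{k-1}$ minimizing $\|\mathbf P^\perp_{S^{k-1}\cup\{i\}}\mathbf y\|_2$, breaking ties arbitrarily.
2. Set $S^k=S^{k-1}\cup\{i\}$, and let $\mathbf x^k$ minimize $\|\mathbf y-\mathbf{\Phi u}\|_2$ over $\operatorname{supp}(\mathbf u)\subseteq S^k$.
3. Set $\mathbf r^k=\mathbf y-\mathbf{\Phi x}^k=\mathbf P^\perp_{S^k}\mathbf y$.

Recovery in $K$ iterations has been studied through the exact recovery condition [3] and through the restricted isometry constant $\delta_s$. This is the least $\delta$ such that $(1-\delta)\|\mathbf z\|_2^2\le\|\mathbf{\Phi z}\|_2^2\le(1+\delta)\|\mathbf z\|_2^2$ for all $s$-sparse $\mathbf z$. Wen, Wang and Zhang [4] proved that $\delta_{K+1}<1/\sqrt{K+1}$ suffices.

With $O(K)$ iterations, a bound independent of $K$ is enough. Zhang [5] showed this for orthogonal matching pursuit (OMP); see also [7, 8]. Foucart [6] treated OLS. Li, Zhang, Wen and Li [1] lowered the count for OLS to $\lceil2.8K\rceil$ when the isometry constant is small, and applied the result to Gaussian matrices with $O(K\log(n/K))$ rows.

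Relying on the RIP has two costs. First, the matrix must be dense. If $\delta_K$ is a small constant, $m=O(K\log(n/K))$ and $m<n/(64\log^3n)$, then some column has $\Omega(K\log(n/K))$ nonzeros [9, Theorem 13]. Second, known explicit RIP matrices have many more rows than random ones. The barrier $m\approx K^2$ was first passed in [10], and the recent construction of Kümmerle and Mixon [11] has $m=K^{3/2+o(1)}$. The following matrices avoid both costs.

**Definition 1.1.** Let $\mathbf A\in\{0,1\}^{m\times n}$ have exactly $d$ ones in each column. Let $N(\Lambda)$ be the set of rows in which some column indexed by $\Lambda$ has a one. For $s\le n$, we call $\mathbf\Phi=\mathbf A/\sqrt d$ an *$(s,d,\varepsilon)$-expander matrix* if

$$|N(\Lambda)|\ge(1-\varepsilon)d|\Lambda|\qquad\text{whenever }|\Lambda|\le s.\tag{1.2}$$

Basis pursuit succeeds with these matrices if $s=2K$ and $\varepsilon<1/6$ [12]. It tolerates any fixed $\varepsilon<1/3$ if $s/K$ and $d$ are large enough [14, 15]. There are also iterative decoders designed for expanders, which use votes or medians [16, 17]. We know of no corresponding theorem for OLS or OMP.

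The obstacle is visible in [1, Lemmas B.1 and B.2]. The analysis there keeps the factor $\|\mathbf P^\perp_{S^k}\mathbf\Phi_i\|_2$ of the selection rule close to one, whereas on an expander it can be close to zero. We therefore ask whether OLS still needs only $O(K)$ iterations on expanders, and how much expansion it requires. Theorem 2.1 answers the first question and Theorem 2.3 the second.

Section 2 states the results and compares them with earlier work. Section 3 proves Theorems 2.1 and 2.3, and Section 4 concludes. The appendices contain the proof of Theorem 2.2 and the technical lemmas.

## 2. Sparse Recovery with OLS on Expanders

We begin with the standard description of one iteration.

**Lemma 2.1** ([4, 6]). *Adding an index $i$ to $S^k$ lowers $\|\mathbf r^k\|_2^2$ by*

$$\frac{\langle\mathbf\Phi_i,\mathbf r^k\rangle^2}{\|\mathbf P^\perp_{S^k}\mathbf\Phi_i\|_2^2},\tag{2.1}$$

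*where $0/0$ is read as $0$. Since the denominator is at most one, OLS satisfies*

$$\|\mathbf r^k\|_2^2-\|\mathbf r^{k+1}\|_2^2\ge\|\mathbf\Phi'\mathbf r^k\|_\infty^2.\tag{2.2}$$

For $0<\varepsilon<1/2$, put

$$a=\frac{1-\varepsilon}{(1-2\varepsilon)^2},\qquad b=\frac{\varepsilon^2}{(1-\varepsilon)(1-2\varepsilon)^2}.\tag{2.3}$$

Then $a>1$, and $b$ increases from $0$ to $\infty$ with $\varepsilon$. Define $\varepsilon_0\approx0.2334$ by $b=1/4$, and $\varepsilon_*\approx0.3120$ by $b=1$. The latter equation is $4\varepsilon^3-7\varepsilon^2+5\varepsilon-1=0$. For $\varepsilon<\varepsilon_0$, let

$$\lambda=\frac{4a}{1-4b}.\tag{2.4}$$

**Theorem 2.1.** *Let $\mathbf\Phi$ be an $(s,d,\varepsilon)$-expander matrix with $0<\varepsilon<\varepsilon_0$. Let $\theta^k=|T\setminus S^k|$ for some $k\ge0$. If an integer $\ell$ satisfies*

$$\ell\ge\frac{4(a\theta^k+bk)}{1-4b},\qquad k+\ell+\theta^k\le s,\tag{2.5}$$

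*then $\|\mathbf r^{k+\ell}\|_2\le\|\mathbf v\|_2$.*

*Proof.* See Section 3.1. □

**Corollary 2.1.** *Let $0<\varepsilon<\varepsilon_0$ and $k\ge\lambda K$, and let $\mathbf\Phi$ be a $(K+k,d,\varepsilon)$-expander matrix. Then*

$$\|\mathbf r^k\|_2\le\|\mathbf v\|_2,\qquad\|\mathbf x-\mathbf x^k\|_1\le2\sqrt{a(K+k)}\,\|\mathbf v\|_2.\tag{2.6}$$

*In particular, $\mathbf x^k=\mathbf x$ when $\mathbf v=\mathbf 0$.*

*Proof.* The first bound is Theorem 2.1 applied from iteration $0$. It gives $\|\mathbf\Phi(\mathbf x-\mathbf x^k)\|_2=\|\mathbf r^k-\mathbf v\|_2\le2\|\mathbf v\|_2$. Now apply (B.2) with $J=U=T\cup S^k$. □

For example, $\varepsilon=1/6$ gives $\lambda=75/7<11$, and $\varepsilon=1/20$ gives $\lambda<5$. To obtain matrices we use two known constructions.

- For $s\le n/2$, there are $(s,d,\varepsilon)$-expander matrices with $d=O(\log(n/s)/\varepsilon)$ and $m=O(sd/\varepsilon)$ [12, Proposition 6].
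- For fixed $\alpha>0$ and $2\le s\le n$, there are explicit ones with $d=O((\log n\log s/\varepsilon)^{1+1/\alpha})$ and $m\le d^2s^{1+\alpha}$ [13].

Taking $s=12K$ and $\varepsilon=1/6$ gives the following.

**Corollary 2.2.** *Let $n\ge24K$. OLS recovers every $K$-sparse $\mathbf x$ from $\mathbf{\Phi x}$ in $11K$ iterations, and obeys (2.6) with $k=11K$ under noise, for*

1. *a normalized binary matrix with $O(K\log(n/K))$ rows and $O(\log(n/K))$ nonzeros per column;*
2. *an explicit normalized binary matrix with $O\big(K^{1+\alpha}(\log n)^{4+4/\alpha}\big)$ rows, for any fixed $\alpha>0$.*

**Remark 2.1.** The first matrix has the same order of rows as the Gaussian matrices of [1, Remark 2.2]. Its columns are sparser by a factor of order $K$ than the RIP permits in the range covered by [9]. The second lowers the exponent of $K$ available from explicit RIP matrices [11] from $3/2$ to $1+\alpha$, for every $n$ polynomial in $K$. The price is a larger constant: $\lambda\to4$ as $\varepsilon\to0$, compared with $2.8$ in [1].

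**Remark 2.2.** These results do not follow from bounds on restricted eigenvalues. If $n\ge2m$, some row of $\mathbf A$ has at least $2d$ ones. The indicator $\mathbf z$ of $2d$ such columns satisfies $\|\mathbf{\Phi z}\|_2^2\ge2\|\mathbf z\|_2^2$, so $\delta_{2d}\ge1$.

The lower inequality can fail as well. Let $1/\varepsilon$ and $\varepsilon d$ be integers, and split the support of column $1$ into $1/\varepsilon$ equal parts. For each part, add $L$ columns, each supported on that part and on $(1-\varepsilon)d$ new rows of its own. Then (1.2) holds for all sets. Let $S$ index the added columns. Giving each of them the coefficient $1/L$ shows that

$$\|\mathbf P_S^\perp\mathbf\Phi_1\|_2^2\le\frac{1-\varepsilon}{\varepsilon^2|S|}.$$

Thus, however small $\varepsilon$ is, expansion bounds neither the restricted condition number used in [5] nor the unconditionality constant used in [8].

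OLS also attains the $\ell_1/\ell_1$ guarantee for non-sparse signals that [12] proves for basis pursuit. Let $\sigma_K(\mathbf x)$ be the $\ell_1$-distance from $\mathbf x$ to the set of $K$-sparse vectors.

**Theorem 2.2.** *Let $0<\varepsilon<\varepsilon_0$ and $k=\lceil2\lambda K\rceil$, and let $\mathbf\Phi$ be a $(2K+k,d,\varepsilon)$-expander matrix. Put $C_1=2\sqrt{a(2\lambda+3)}$. Then, for all $\mathbf x\in\mathbb R^n$ and $\mathbf v\in\mathbb R^m$,*

$$\|\mathbf x-\mathbf x^k\|_1\le(2+C_1)\,\sigma_K(\mathbf x)+C_1\sqrt K\,\|\mathbf v\|_2.$$

*Proof.* See Appendix A. □

The last theorem locates the point at which expansion stops guaranteeing success.

**Theorem 2.3.** *(i) Let $0<\varepsilon<\varepsilon_*$ and $\gamma=(1-b)/(2b)>0$. There are a constant $C$ and an integer $Q$, depending only on $\varepsilon$, with the following property. For every $(s,d,\varepsilon)$-expander matrix and every $K$-sparse $\mathbf x$,*

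$$\|\mathbf x-\mathbf x^k\|_1\le C\Big(\frac Kk\Big)^{\gamma}\|\mathbf x\|_1+C\sqrt k\,\|\mathbf v\|_2,\qquad2K\le k\le s-K.\tag{2.7}$$

*If $\mathbf v=\mathbf 0$ and $s\ge(Q^K+1)K$, then $\mathbf x^k=\mathbf x$ for $k=Q^KK$.*

*(ii) Let $\varepsilon>\varepsilon_*$. There are integers $K,d$ and a vector $\boldsymbol\xi\in\mathbb R^K$, depending only on $\varepsilon$, with the following property. For arbitrarily large $n$, there is an $(n,d,\varepsilon)$-expander matrix with $n$ columns such that, for $\mathbf x=(\boldsymbol\xi,0,\dots,0)$ and $\mathbf v=\mathbf 0$, every run of OLS has*

$$\|\mathbf x-\mathbf x^k\|_1\ge1\qquad\text{for all }k<n.$$

**Remark 2.3.** In part (ii), every set of columns expands and the matrix has full column rank, yet OLS must select all $n$ columns to find a fixed sparse signal. Since $\varepsilon_*<1/3$, OLS requires strictly more expansion than basis pursuit [14, 15].

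**Remark 2.4.** The positive results use the selection rule only through (2.2), so they hold for OMP too. The example in part (ii) uses the denominator of (2.1), which is what distinguishes OLS from OMP.

## 3. Proofs of Theorems 2.1 and 2.3

Throughout, we write

$$R_j=\|\mathbf r^j\|_2^2-\|\mathbf v\|_2^2,\qquad t_j=\|\mathbf\Phi'\mathbf r^j\|_\infty,\qquad X_j=\|\mathbf x_{T\setminus S^j}\|_1.\tag{3.1}$$

By Remark 2.2, wrong selections can make a true column almost dependent on the selected ones. The main point of the proof is that the total damage is limited. Lemma B.1 gives a lower isometry inequality in which each true index has its own weight. A single weight may be large, but each selected column adds at most $b$ to the bound on their sum. Proposition C.1 then shows that only this sum matters for the number of iterations.

### 3.1. Proof of Theorem 2.1

Run OLS for $k+\ell$ iterations, and put $J=T\setminus S^k$ and $U=T\cup S^{k+\ell}$. Then $|J|=\theta^k$ and $U\setminus J\subseteq S^{k+\ell}$, so $|U|\le s$. Lemma B.1 provides weights $w_i$, $i\in J$, that satisfy (B.1). By (2.5),

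$$4\sum_{i\in J}w_i\le4a\theta^k+4b(k+\ell)\le\ell.$$

Proposition C.1 now gives $\|\mathbf r^{k+\ell}\|_2\le\|\mathbf v\|_2$. The weights depend on the completed run, which is harmless because the algorithm does not use them. □

### 3.2. Proof of Theorem 2.3(i)

Let $D_j=aK+bj>1$. For $j\le s-K$, inequality (B.2) with $J=T$ and $U=T\cup S^j$ gives $X_j^2\le D_j\|\mathbf\Phi(\mathbf x-\mathbf x^j)\|_2^2$. By Lemma C.1,

$$R_j\le2t_jX_j-X_j^2/D_j\le\min\{2t_jX_j,\;D_jt_j^2\}.\tag{3.2}$$

Fix integers $k_0\ge K$ and $k$ with $2k_0\le k\le s-K$, and write $R_j^+=\max\{R_j,0\}$.

We first use the bound $R_j\le2t_jX_j$, as in [18]. Suppose that $R_{2k_0}>0$. For $k_0\le j<2k_0$ we have $0<X_j\le X_{k_0}$, so (2.2) gives

$$\frac1{R_{j+1}}-\frac1{R_j}\ge\frac{t_j^2}{R_j^2}\ge\frac1{4X_{k_0}^2}.$$

Hence, whatever the sign of $R_{2k_0}$,

$$R^+_{2k_0}\le4X_{k_0}^2/k_0.\tag{3.3}$$

Next, the bound $R_j\le D_jt_j^2$ and (2.2) give $R^+_{j+1}\le(1-1/D_j)R_j^+$. Moreover,

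$$\sum_{j=2k_0}^{k-1}\frac1{D_j}\ge\frac1b\ln\frac{D_k}{D_{2k_0}}\ge\frac1b\ln\frac{bk}{(a+2b)k_0}.$$

Together with (3.3), this yields

$$R_k^+\le\frac{4X_{k_0}^2}{k_0}\left(\frac{(a+2b)k_0}{bk}\right)^{1/b}.\tag{3.4}$$

By (B.2) with $J=U=T\cup S^k$,

$$\|\mathbf x-\mathbf x^k\|_1\le\sqrt{2ak}\,\|\mathbf r^k-\mathbf v\|_2\le\sqrt{2ak}\Big(\sqrt{R_k^+}+2\|\mathbf v\|_2\Big).$$

Substituting (3.4) and setting $C=2\sqrt{2a}\,(2+a/b)^{1/(2b)}$, we obtain

$$\|\mathbf x-\mathbf x^k\|_1\le C\Big(\frac{k_0}k\Big)^\gamma X_{k_0}+C\sqrt k\,\|\mathbf v\|_2.\tag{3.5}$$

The choice $k_0=K$ proves (2.7).

Now let $\mathbf v=\mathbf 0$, and choose an integer $Q\ge2$ with $CQ^{-\gamma}<1$. If $X_{k_0}>0$ and $Qk_0\le s-K$, then (3.5) gives

$$X_{Qk_0}\le\|\mathbf x-\mathbf x^{Qk_0}\|_1<X_{k_0}.$$

Thus $S^{Qk_0}\setminus S^{k_0}$ contains an index of $T$. Applying this with $k_0=K,QK,\dots,Q^{K-1}K$ shows that $T\subseteq S^k$ for $k=Q^KK$. Then $\mathbf r^k=\mathbf 0$, and (B.2) gives $\mathbf x^k=\mathbf x$. □

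### 3.3. Proof of Theorem 2.3(ii)

Decreasing $\varepsilon$ strengthens (1.2), so we may assume that $\varepsilon$ is rational and $\varepsilon_*<\varepsilon<1/2$. Then $b>1$. Choose a positive integer $p$ such that $d=p/\varepsilon$ is an integer and

$$b\,(1-1/p)^2>1.\tag{3.6}$$

Put $q=d-2p>0$. In these terms,

$$(1-\varepsilon)d=p+q,\qquad b=\frac{p^2d}{(p+q)q^2}.\tag{3.7}$$

For instance, for $\varepsilon=0.32$ one can take $p=16$, $q=18$ and $d=50$.

**The matrix.** Fix any integer $L\ge p$. Take $2pq$ *grid rows* $(\sigma,i,g)$, where $\sigma=\pm1$, $1\le i\le p$ and $1\le g\le q$. For fixed $(\sigma,g)$, the $p$ rows $(\sigma,i,g)$ form a *group*. Take also $p$ disjoint blocks $B_1,\dots,B_p$ of $2p$ further rows each. There are two kinds of columns.

- The *main column* $(\sigma,i)$ has ones in the $q$ rows $(\sigma,i,g)$, $1\le g\le q$, and in $B_i$.
- Each of the $2q$ groups has $L$ *auxiliary columns*. Each of these has ones in the $p$ rows of the group and in $p+q$ new rows that no other column uses.

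Every column has $d$ ones, and $n=2p+2qL$. Assign to each auxiliary column its new rows. Assign to the main columns $(1,i)$ and $(-1,i)$ their grid rows and complementary halves of $B_i$. The assigned sets are disjoint and have size $p+q=(1-\varepsilon)d$. Hence (1.2) holds for every set of columns.

**The signal.** Give the main column $(\sigma,i)$ the coefficient $\sigma$. Choose $p$ auxiliary columns from each group and number them $1,\dots,n_0$, where $n_0=2pq$. Put

$$K=n_0+2p,\qquad\beta=1+\sqrt{a+bK},\qquad x_j=2p\,\beta^{\,n_0+1-j}\quad(1\le j\le n_0).$$

Number the main columns $n_0+1,\dots,K$, and set all other coefficients to zero. The nonzero part $\boldsymbol\xi$ of $\mathbf x$ does not depend on $L$.

**The first $n_0$ iterations.** We claim that OLS selects $1,\dots,n_0$ in this order. Steering OLS by rapidly decaying coefficients is an idea from [3].

Suppose that $S^{j-1}=\{1,\dots,j-1\}$ with $j\le n_0$. Selecting $j$ leaves a residual of norm at most

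$$\sum_{l>j}|x_l|=2p\,(1+\beta+\dots+\beta^{\,n_0-j})<\frac{x_j}{\beta-1}.$$

Selecting any $u\ne j$ leaves a residual $\mathbf{\Phi z}$ with $\operatorname{supp}(\mathbf z)\subseteq T\cup\{u\}$ and $z_j=x_j$. By (B.2) with $J=\{j\}$ and $U=T\cup\{u\}$, its norm is at least $x_j/\sqrt{a+bK}=x_j/(\beta-1)$. This proves the claim.

**The remaining iterations.** We now show that OLS selects no main column while an auxiliary column is available. Multiplying $\mathbf\Phi$ and $\mathbf y$ by $\sqrt d$ does not change the run, so we work with $\mathbf A$.

Suppose that the current set $S$ contains $1,\dots,n_0$ and consists of auxiliary columns only. The projection $\mathbf P_S^\perp$ removes the contribution of $x_1,\dots,x_{n_0}$. The contribution of the main columns equals $\sigma$ on each row $(\sigma,i,g)$ and vanishes elsewhere, because it cancels on every $B_i$. Auxiliary columns of different groups have disjoint supports, so the least squares problem splits over the groups.

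Consider a group of sign $\sigma$ with $j$ selected columns. By symmetry and strict convexity, they have a common coefficient $\sigma\zeta$, where $\zeta$ minimizes $p(1-j\zeta)^2+(p+q)j\zeta^2$. Thus $\zeta=p/(p+q+jp)$. The residual on each row of the group is $\sigma h_j$, where

$$h_j=\frac{p+q}{p+q+jp},$$

and the minimum value is $ph_j$.

Now let $j\ge p$ be the smallest number of selected columns in any group. If an auxiliary column is still available, then $j<L$. Selecting one more column in a group that has $j$ selected columns lowers the squared residual norm by

$$p(h_j-h_{j+1})=\frac{p^2h_jh_{j+1}}{p+q}\ge\frac{p^2h_j^2}{p+q}\Big(1-\frac1p\Big).\tag{3.8}$$

Here we used $h_{j+1}/h_j\ge1-1/(j+2)$.

A main column meets $q$ groups, each in one row, and the residual vanishes on its block. Its inner product with the residual is therefore at most $qh_j$ in absolute value. The range of $\mathbf A_S$ lies in the span of the group indicators and the coordinate vectors of the new rows. The projection of a main column onto this span has squared norm $q/p\le d/p$. By (2.1), selecting a main column lowers the squared residual norm by at most

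$$\frac{q^2h_j^2}{d\,(1-1/p)}.\tag{3.9}$$

By (3.7), the ratio of the right side of (3.8) to (3.9) is $b(1-1/p)^2$, which exceeds one by (3.6). So OLS selects an auxiliary column.

By induction, the main columns are selected last. For every $k<n$, some main column lies outside $S^k$, and hence $\|\mathbf x-\mathbf x^k\|_1\ge1$. Since $L$ is arbitrary, the proof is complete. □

## 4. Conclusion

OLS does not need the RIP to finish in $O(K)$ iterations. Expansion with loss below $\varepsilon_0\approx0.233$ is enough, and this gives very sparse matrices with $O(K\log(n/K))$ rows as well as explicit matrices with nearly linearly many rows. The value $\varepsilon_*\approx0.312$ is the sharp threshold both for reaching every fixed accuracy in $O(K)$ iterations and for exact recovery in a number of iterations independent of $n$.

Two points remain open. For $\varepsilon_0\le\varepsilon<\varepsilon_*$, our bound for exact recovery is exponential in $K$, and we do not know whether a linear bound holds. We also do not decide the endpoint $\varepsilon=\varepsilon_*$.

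## Appendix A

*Proof of Theorem 2.2.* Write $\mathbf x=\mathbf x_\Lambda+\mathbf u$, where $|\Lambda|=K$ and $\|\mathbf u\|_1=\sigma_K(\mathbf x)=:\sigma$. We first find a $K$-sparse $\tilde{\mathbf u}$ with

$$\|\tilde{\mathbf u}\|_1\le\sigma,\qquad\|\mathbf\Phi(\mathbf u-\tilde{\mathbf u})\|_2\le\sigma/\sqrt K.\tag{A.1}$$

If $\sigma=0$, take $\tilde{\mathbf u}=\mathbf 0$. Otherwise we use Maurey's sampling argument [20]. Let $\tilde{\mathbf u}$ be the average of $K$ independent vectors, each equal to $\sigma\operatorname{sign}(u_i)\mathbf e_i$ with probability $|u_i|/\sigma$, where $\mathbf e_i$ is the $i$-th coordinate vector. Then $\|\tilde{\mathbf u}\|_1\le\sigma$ and $\mathbb E\tilde{\mathbf u}=\mathbf u$. Since the columns have unit norm, $\mathbb E\|\mathbf\Phi(\mathbf u-\tilde{\mathbf u})\|_2^2\le\sigma^2/K$. So some outcome satisfies (A.1).

The vector $\tilde{\mathbf x}=\mathbf x_\Lambda+\tilde{\mathbf u}$ is $2K$-sparse, and $\|\mathbf x-\tilde{\mathbf x}\|_1\le2\sigma$. Also $\mathbf y=\mathbf\Phi\tilde{\mathbf x}+\tilde{\mathbf v}$ with $\|\tilde{\mathbf v}\|_2\le\|\mathbf v\|_2+\sigma/\sqrt K$. The run of OLS depends only on $\mathbf\Phi$ and $\mathbf y$, so Corollary 2.1 applies to $\tilde{\mathbf x}$ with sparsity $2K$. As $2K+k\le(2\lambda+3)K$, it gives

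$$\|\tilde{\mathbf x}-\mathbf x^k\|_1\le C_1\sqrt K\,\|\tilde{\mathbf v}\|_2\le C_1\sigma+C_1\sqrt K\,\|\mathbf v\|_2.$$

The triangle inequality completes the proof. □

## Appendix B

The next lemma is the only place where the positive results use expansion. Matchings obtained from Hall's theorem were used to analyze linear programming decoders in [14, 19]. We combine a fractional matching with the Schur test to obtain a weighted $\ell_2$ inequality.

**Lemma B.1.** *Let $\mathbf\Phi$ be an $(s,d,\varepsilon)$-expander matrix with $0<\varepsilon<1/2$, and let $J\subseteq U\subseteq\Omega$ with $|U|\le s$. There are weights $w_i>0$, $i\in J$, with*

$$\sum_{i\in J}w_i\le a|J|+b|U\setminus J|$$

*such that every $\mathbf z$ supported in $U$ satisfies*

$$\sum_{i\in J}\frac{z_i^2}{w_i}\le\|\mathbf{\Phi z}\|_2^2.\tag{B.1}$$

*In particular,*

$$\|\mathbf z_J\|_1^2\le\big(a|J|+b|U\setminus J|\big)\|\mathbf{\Phi z}\|_2^2.\tag{B.2}$$

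*Proof.* Form a network with the following arcs:

- from a source to each $u\in U$, with capacity $(1-\varepsilon)d$;
- from each $u\in U$ to each row $\mu\in N(\{u\})$, with infinite capacity;
- from each row to a sink, with capacity $1$.

Consider a finite cut, and let $\Lambda$ be the part of $U$ on its source side. By (1.2), its capacity is at least

$$(1-\varepsilon)d\,|U\setminus\Lambda|+|N(\Lambda)|\ge(1-\varepsilon)d\,|U|.$$

The max-flow min-cut theorem therefore gives a nonnegative matrix $\mathbf B=(B_{\mu u})$, with columns indexed by $U$, such that

$$B_{\mu u}=0\ \text{ if }A_{\mu u}=0,\qquad\sum_\mu B_{\mu u}=(1-\varepsilon)d,\qquad\sum_{u\in U}B_{\mu u}\le1.\tag{B.3}$$

The matrix $\mathbf A_U'\mathbf B$ is nonnegative. By (B.3), its diagonal entries equal $(1-\varepsilon)d$ and its row sums are at most $d$. Hence

$$\mathbf A_U'\mathbf B=(1-\varepsilon)d\,(\mathbf I+\mathbf E),\qquad\|\mathbf E\|_{\infty\to\infty}\le\frac{\varepsilon}{1-\varepsilon}<1,$$

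where $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum. The Neumann series shows that $\mathbf M=(\mathbf I+\mathbf E)^{-1}$ exists and that $\|\mathbf M-\mathbf I\|_{\infty\to\infty}\le\varepsilon/(1-2\varepsilon)$. Therefore the numbers $\rho_u=\sum_{i\in J}|M_{ui}|$ satisfy

$$\rho_u\le\frac{1-\varepsilon}{1-2\varepsilon}\quad(u\in J),\qquad\rho_u\le\frac{\varepsilon}{1-2\varepsilon}\quad(u\in U\setminus J).\tag{B.4}$$

Define

$$w_i=\frac1{1-\varepsilon}\sum_{u\in U}|M_{ui}|\,\rho_u,\qquad i\in J.$$

Each $w_i$ is positive, because $\rho_u\ge|M_{ui}|$ and $\mathbf M$ has no zero column. By (B.4),

$$\sum_{i\in J}w_i=\frac1{1-\varepsilon}\sum_{u\in U}\rho_u^2\le a|J|+b|U\setminus J|.$$

Let $\mathbf z$ be supported in $U$, and put $\mathbf g=\mathbf B'\mathbf{Az}/((1-\varepsilon)d)$. Each $g_u$ is a weighted average of entries of $\mathbf{Az}$. Jensen's inequality and (B.3) give

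$$\|\mathbf g\|_2^2\le\sum_{u\in U}\sum_\mu\frac{B_{\mu u}}{(1-\varepsilon)d}(\mathbf{Az})_\mu^2\le\frac{\|\mathbf{\Phi z}\|_2^2}{1-\varepsilon}.\tag{B.5}$$

Viewing $\mathbf z$ as a vector indexed by $U$, we have $\mathbf g=(\mathbf I+\mathbf E)'\mathbf z$, and so $z_i=\sum_uM_{ui}g_u$. For $i\in J$, the Cauchy–Schwarz inequality yields

$$z_i^2\le\Big(\sum_u|M_{ui}|\rho_u\Big)\sum_{u:\rho_u>0}\frac{|M_{ui}|}{\rho_u}g_u^2=(1-\varepsilon)\,w_i\sum_{u:\rho_u>0}\frac{|M_{ui}|}{\rho_u}g_u^2.$$

Dividing by $w_i$ and summing over $J$ gives $\sum_{i\in J}z_i^2/w_i\le(1-\varepsilon)\|\mathbf g\|_2^2$. With (B.5), this proves (B.1). Finally, (B.2) follows from $\|\mathbf z_J\|_1^2\le\big(\sum_{i\in J}w_i\big)\big(\sum_{i\in J}z_i^2/w_i\big)$. □

## Appendix C

In this appendix $\mathbf\Phi$ is any matrix with unit columns, and we use the notation (3.1). Comparisons of the following kind are standard for greedy algorithms; see [5, 18].

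**Lemma C.1.** *For every $j$,*

$$R_j\le2t_jX_j-\|\mathbf\Phi(\mathbf x-\mathbf x^j)\|_2^2.$$

*Proof.* Put $\mathbf z=\mathbf x-\mathbf x^j$. Then $\mathbf v=\mathbf r^j-\mathbf{\Phi z}$, and expanding $\|\mathbf v\|_2^2$ gives

$$R_j=2\langle\mathbf\Phi'\mathbf r^j,\mathbf z\rangle-\|\mathbf{\Phi z}\|_2^2.$$

The vector $\mathbf\Phi'\mathbf r^j$ vanishes on $S^j$, and $\mathbf z$ agrees with $\mathbf x$ outside $S^j$. Hence the inner product is at most $t_jX_j$. □

The next proposition takes the place of the dyadic induction in [1, 5, 6, 7]. It needs no upper isometry bound and allows the weights to be very unequal.

**Proposition C.1.** *Let $J=T\setminus S^k$. Suppose that positive weights $w_i$, $i\in J$, satisfy (B.1) for all $\mathbf z$ supported in $T\cup S^{k+\ell}$. If $\ell\ge4\sum_{i\in J}w_i$, then $R_{k+\ell}\le0$.*

*Proof.* If $J=\emptyset$, then $X_k=0$, and Lemma C.1 gives $R_{k+\ell}\le R_k\le0$. Otherwise, define

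$$\tau_i=\frac{|x_i|}{2w_i}>0,\qquad F(t)=\sum_{i\in J}2|x_i|\max\{t-\tau_i,0\}.$$

For $k\le j\le k+\ell$, apply (B.1) to $\mathbf x-\mathbf x^j$ and keep only the terms with $i\in T\setminus S^j$. Lemma C.1 then gives

$$R_j\le\sum_{i\in T\setminus S^j}\Big(2t_j|x_i|-\frac{x_i^2}{w_i}\Big)\le F(t_j).\tag{C.1}$$

Let $\tau=\min_{i\in J}\tau_i$. The function $F$ is continuous and piecewise linear, vanishes on $[0,\tau]$, and is a strictly increasing map from $[\tau,\infty)$ onto $[0,\infty)$. Let $H$ be the inverse of this map.

Suppose that $R_{k+\ell}>0$. Then $R_j>0$ for $k\le j\le k+\ell$, and (C.1) gives $t_j\ge H(R_j)$. Since $H$ is increasing, (2.2) implies, for $k\le j<k+\ell$,

$$\int_{R_{j+1}}^{R_j}\frac{du}{H(u)^2}\ge\frac{R_j-R_{j+1}}{H(R_j)^2}\ge1.$$

Summing over $j$ and substituting $u=F(t)$, we obtain

$$\ell\le\int_{R_{k+\ell}}^{R_k}\frac{du}{H(u)^2}<\int_\tau^\infty\frac{dF(t)}{t^2}=\sum_{i\in J}2|x_i|\int_{\tau_i}^\infty\frac{dt}{t^2}=4\sum_{i\in J}w_i.$$

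This contradicts the assumption on $\ell$. □

## References

[1] H. Li, J. Zhang, J. Wen, D. Li, Required number of iterations for sparse signal recovery via orthogonal least squares, *Journal of Computational Mathematics*, **41** (2023), 1–17.

[2] S. Chen, S. Billings, W. Luo, Orthogonal least squares methods and their application to non-linear system identification, *International Journal of Control*, **50** (1989), 1873–1896.

[3] C. Soussen, R. Gribonval, J. Idier, C. Herzet, Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares, *IEEE Transactions on Information Theory*, **59** (2013), 3158–3174.

[4] J. Wen, J. Wang, Q. Zhang, Nearly optimal bounds for orthogonal least squares, *IEEE Transactions on Signal Processing*, **65** (2017), 5347–5356.

[5] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Transactions on Information Theory*, **57** (2011), 6215–6221.

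[6] S. Foucart, Stability and robustness of weak orthogonal matching pursuits, in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[7] J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Transactions on Signal Processing*, **64** (2016), 4194–4202.

[8] E. Livshitz, V. Temlyakov, Sparse approximation and recovery by greedy algorithms, *IEEE Transactions on Information Theory*, **60** (2014), 3989–4000.

[9] J. Nelson, H. L. Nguyễn, Sparsity lower bounds for dimensionality reducing maps, *Proc. STOC*, 2013; arXiv:1211.0995.

[10] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Explicit constructions of RIP matrices and related problems, *Duke Mathematical Journal*, **159** (2011), 145–185.

[11] C. Kümmerle, D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475, 2026.

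[12] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss, Combining geometry and combinatorics: A unified approach to sparse signal recovery, *Proc. Allerton Conference*, 2008; arXiv:0804.4666.

[13] V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *Journal of the ACM*, **56** (2009), Article 20.

[14] J. Feldman, T. Malkin, R. Servedio, C. Stein, M. Wainwright, LP decoding corrects a constant fraction of errors, *IEEE Transactions on Information Theory*, **53** (2007), 82–89.

[15] A. Dimakis, R. Smarandache, P. Vontobel, LDPC codes for compressed sensing, *IEEE Transactions on Information Theory*, **58** (2012), 3093–3114.

[16] S. Jafarpour, W. Xu, B. Hassibi, R. Calderbank, Efficient and robust compressed sensing using high-quality expander graphs, arXiv:0806.3802, 2008.

[17] P. Indyk, M. Ružić, Near-optimal sparse recovery in the $L_1$ norm, *Proc. FOCS*, 2008.

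[18] A. Barron, A. Cohen, W. Dahmen, R. DeVore, Approximation and learning by greedy algorithms, *Annals of Statistics*, **36** (2008), 64–94.

[19] M. A. Khajehnejad, A. Dimakis, W. Xu, B. Hassibi, Sparse recovery of positive signals with minimal expansion, arXiv:0902.4045, 2009.

[20] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981, Exposé 5.
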